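# Simultaneously Approximating All Centrum Objectives in Euclidean and Manhattan Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** One facility must be chosen from a given finite set of locations to serve $n$ clients in a metric space. Equivalently, one candidate must be elected by $n$ voters with spatial preferences. The $k$-centrum objective is the sum of the $k$ largest client distances. Any two such objectives can be approximated simultaneously within $1+\sqrt2$, but the known guarantee deteriorates towards 3 as objectives are added. We ask whether the additional objectives have a price in the spaces where these problems are usually posed.

In Euclidean space of any dimension, in trees, and in every other space satisfying Ptolemy's inequality, we show that one location is a $(1+\sqrt2)$-approximation for *all* centrum objectives, and hence for all monotone symmetric norms. This factor is needed already for two objectives on a line. Moreover, in Euclidean space of dimension at least two, the worst-case ratio for any set of centrum objectives equals the ratio for its two extreme members. For Manhattan distances we determine the worst-case ratio in every dimension. It is $(3+\sqrt5)/2\approx2.618$ in the plane. In each dimension from three on it is the root $\lambda\approx2.643$ of $(\lambda-1)^4=2(\lambda+1)$.

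## 1 Introduction

People who must agree on a site for a school, or on a candidate for office, seldom agree on how to measure the outcome. Some care about the average distance to the clients, some about the largest distance, and some about the worst-served tenth of the population. These are all *centrum objectives*: the $k$-centrum cost $c_k(A)$ of a location $A$ is the sum of the $k$ largest distances from $A$ to the clients. For a set $\mathcal K$ of indices, $A$ is a *simultaneous $\beta$-approximation* if, for each $k\in\mathcal K$, its cost $c_k(A)$ is at most $\beta$ times that of the best available location.

Han, Jerrett and Anshelevich [1] studied this notion in arbitrary metric spaces. For two objectives $c_k$ and $c_p$ with $k<p$, they proved that the tight factor is $f(p/k)$, where

$$
f(x)=\begin{cases}\sqrt x & 1\le x\le4,\\[2pt] 1-x^{-1}+\sqrt{(1-x^{-1})^2+1} & x>4.\end{cases}
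$$

This function increases to $1+\sqrt2$. For $q$ objectives they obtained the factor $\beta_q\in(2,3)$ defined by $(\beta_q-2)^{q-1}\beta_q=1$, which increases to 3. They also showed that three objectives are strictly harder than two.

Their hard instances for two objectives fit in the Euclidean plane, while their instance for three uses a specially built graph metric. Yet voters are usually modeled as points of Euclidean space, and facilities are often placed on a tree or a street grid. Does a third objective cost anything in these spaces? If it does, does every further objective cost something too, at least when the dimension is high?

### 1.1 Our Contributions

We answer these questions exactly for Euclidean, tree and Manhattan metrics. In each case the worst-case ratio stops growing after at most four objectives (Table 1).

| Space | 2 objectives | 3 objectives | 4 objectives | All objectives |
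|---|---|---|---|---|
| Euclidean space of any dimension; trees | 2.414 | 2.414 | 2.414 | $1+\sqrt2\approx2.414$ |
| Manhattan plane | 2.414 | 2.618 | 2.618 | $(3+\sqrt5)/2\approx2.618$ |
| Manhattan space of dimension $\ge3$ | 2.414 | 2.618 | 2.643 | $\lambda\approx2.643$ |
| Arbitrary metrics (bounds from [1]) | 2.414 | 2.618 | 2.717 | $3$ |

*Table 1: Worst-case simultaneous approximation ratios.*

In Section 3 we consider spaces satisfying Ptolemy's inequality. We prove that the entire range $c_k,c_{k+1},\dots,c_p$ can be approximated within $f(p/k)$, the factor that $c_k$ and $c_p$ alone require in the Euclidean plane. The location is easy to find. Propose the optimum for $c_p$, and if it misses the target for some objective in the range, take the optimum for that objective instead.

In Section 4 we prove the bound $\lambda$ for all hypermetric spaces, a class that contains the Manhattan spaces. A three-dimensional instance matches this bound. In Section 5 we treat the Manhattan plane, which needs a separate argument. We also note there that some geometric assumption is necessary, since under the maximum norm the ratio tends to 3 with the dimension.

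### 1.2 Related Work

For one facility and all centrum objectives, Kumar and Kleinberg [2] gave a simultaneous 4-approximation. A factor of 3 follows from the work of Goel, Hulett and Krishnaswamy [3] and from that of Gkatzelis, Halpern and Shah [4]; see the discussion in [1]. To our knowledge, these bounds and the factors $\beta_q$ were the best available for a prescribed set of locations, including in Euclidean and Manhattan spaces. Han and Anshelevich [5] later studied pairs of max and sum objectives for committees, again in arbitrary metrics.

We take three ideas from [1]. The first is to follow a path of optimal locations, each of which is poor for the next objective. The second is to split the $p$ farthest clients into the farthest $k$ and the rest. The third is to build lower bounds from groups of clients of very different sizes. Our addition is to show that geometry bounds the length of such a path.

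Guarantees for all symmetric norms also appear in mechanism design. Chan, Lin and Wang [6] showed that the coordinate-wise median is a 2-approximation in the Euclidean plane. Hastings [7] obtained the factor 2 in every $\ell_s$ plane and the factor 3 in higher dimensions. Those results allow the facility to be built anywhere, so they do not apply to a prescribed set of locations. We do not require strategyproofness.

The geometric inequalities we use are classical. See [8] for Ptolemy's inequality and [9] for hypermetric inequalities. Ma and Peng [10] recently used Ptolemy's inequality for a different purpose, to prove that a two-facility mechanism is strategyproof.

## 2 Preliminaries and Notation

An instance in a metric space $(M,d)$ consists of a multiset $\mathcal C$ of $n$ clients, a finite nonempty set $\mathcal F$ of locations, and a nonempty set $\mathcal K\subseteq\{1,\dots,n\}$ of objectives. Fix a minimizer $O_k\in\mathcal F$ of each $c_k$, and write

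$$\alpha_k(A)=c_k(A)/c_k(O_k),\qquad \bar c_k(A)=c_k(A)/k .$$

A location of zero cost is optimal for every objective, so we assume that all costs are positive. Both $\bar c_k(A)$ and $\bar c_k(O_k)$ are nonincreasing in $k$.

Let $\Gamma_q(M)$ be the supremum of $\min_{A\in\mathcal F}\max_{k\in\mathcal K}\alpha_k(A)$ over instances in $M$ with $|\mathcal K|\le q$. Then $\Gamma(M)=\sup_q\Gamma_q(M)$ is the worst-case ratio for all objectives at once. We write $\ell_s^D$ for $\mathbb R^D$ with the $\ell_s$ norm.

A space is *Ptolemaic* if all points $u,v,y,z$ satisfy

$$d(u,v)\,d(y,z)\le d(u,y)\,d(v,z)+d(u,z)\,d(v,y).\tag{1}$$

Euclidean spaces, trees, hyperbolic spaces and all other CAT(0) spaces are Ptolemaic [8].

A space is *hypermetric* if, for all points $z_1,\dots,z_h$ and all integer weights $b_1,\dots,b_h$ with sum 1,

$$\sum_{i<j}b_ib_j\,d(z_i,z_j)\le0.\tag{2}$$

The line is hypermetric, because a threshold with total weight $b$ on one side contributes $b(1-b)\le0$ to the sum, and we can integrate over thresholds. Summing over coordinates shows that every $\ell_1^D$ is hypermetric.

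For finite nonempty multisets $S$ and $T$, let $d(S,T)$ be the expected distance between independent uniform points of $S$ and $T$. We identify a point with a singleton. Any set $S$ of at least $k$ clients satisfies

$$d(S,A)\le\bar c_{|S|}(A)\le\bar c_k(A).\tag{3}$$

**Lemma 2.1.** *The triangle inequality remains valid when points are replaced by finite nonempty multisets. So does (1) in a Ptolemaic space, and so does (2) in a hypermetric space.*

*Proof.* Draw one point independently from each multiset and take expectations. In (1), the two factors of each product involve disjoint pairs of draws, so they are independent. ∎

All of our upper bounds use the following rule, with a target $\beta>1$.

> **Descent rule.** Start with $h=\max\mathcal K$. While some $l\in\mathcal K$ has $l<h$ and $\alpha_l(O_h)>\beta$, replace $h$ by any such $l$. Return $O_h$.

A *$\beta$-chain* of length $m$ is a sequence $k_1<\dots<k_m$ in $\mathcal K$ with $\alpha_{k_i}(O_{k_{i+1}})>\beta$ for all $i<m$. Given a chain, we always write

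$$X_i=O_{k_i},\qquad r_i=\bar c_{k_i}(X_i),\qquad d_{ij}=d(X_i,X_j).$$

For $i<m$, let $S_i$ consist of the $k_i$ clients farthest from $X_{i+1}$, with ties broken arbitrarily. Let $S_m=\mathcal C$.

**Lemma 2.2.** *If every $\beta$-chain satisfies $r_1\le\beta r_m$, then the descent rule returns a simultaneous $\beta$-approximation for $\mathcal K$.*

*Proof.* The visited indices, in increasing order, form a chain with $k_m=\max\mathcal K$, and the rule returns $X_1$. The stopping condition covers all $l\in\mathcal K$ with $l<k_1$. For $k_1\le l\le k_m$, monotonicity gives $\bar c_l(X_1)\le r_1\le\beta r_m\le\beta\,\bar c_l(O_l)$. ∎

**Lemma 2.3.** *In any metric space, a $\beta$-chain satisfies:*

- **(a)** *$d(S_i,X_j)\le r_j$ for $j\le i\le m$, and $d(S_i,X_{i+1})>\beta r_i$ for $i<m$;*
- **(b)** *$d_{j,i+1}>\beta r_i-r_j$ for $j\le i<m$;*
- **(c)** *$d(S_i,S_j)>\beta r_i-r_{i+1}$ for $i<j\le m$;*
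- **(d)** *$d_{i,i+1}\le r_i+r_{i+1}$ and $(\beta-2)r_i<r_{i+1}\le r_i$ for $i<m$.*

*Proof.* Part (a) follows from (3) and the definition of a chain. For (b) and (c), bound $d(S_i,X_{i+1})$ by the triangle inequality through $X_j$ and through $S_j$, respectively, and apply (a). For (d), the triangle inequality through $\mathcal C$ gives $d_{i,i+1}\le r_i+r_{i+1}$, while (b) gives $d_{i,i+1}>(\beta-1)r_i$. The inequality $r_{i+1}\le r_i$ is monotonicity. ∎

Part (d) underlies the factor $\beta_q$ of [1]. It allows the values $r_i$ to shrink geometrically along a chain. We will show that in our spaces chains cannot be long.

## 3 Simultaneous Approximation in Euclidean Spaces and Trees

We begin with the spaces in which the intermediate objectives come for free.

**Theorem 3.1.** *Consider an instance in a Ptolemaic space with $k=\min\mathcal K<p=\max\mathcal K$, and let $\beta=f(p/k)$. Either $O_p$ is a simultaneous $\beta$-approximation for $\mathcal K$, or $O_l$ is one for every $l\in\mathcal K$ with $\alpha_l(O_p)>\beta$. For all $k<p$, no smaller factor is possible in the Euclidean plane, even for $\mathcal K=\{k,p\}$.*

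We need two lemmas. For a $\beta$-chain and $i<m$, put $t_i=k_i/k_{i+1}$. Let $T_i$ consist of the $k_{i+1}-k_i$ clients outside $S_i$ that are farthest from $X_{i+1}$.

**Lemma 3.2.** *For $i<m$ we have $r_{i+1}>\beta t_ir_i$, and hence $t_i<1/\beta$. Moreover,*

$$\beta r_i-r_{i+1}<(1-t_i)\,d(S_i,T_i).$$

*Proof.* Let $a=d(S_i,X_{i+1})$ and $b=d(T_i,X_{i+1})$. Then $a>\beta r_i$ and $r_{i+1}=t_ia+(1-t_i)b$. This gives $r_{i+1}>\beta t_ir_i$, and $t_i<1/\beta$ follows from $r_{i+1}\le r_i$. Finally,

$$a-r_{i+1}=(1-t_i)(a-b)\le(1-t_i)\,d(S_i,T_i).\qquad∎$$

The next lemma is where geometry enters. Two groups of clients that are well served by each of two distant locations must be close to one another.

**Lemma 3.3.** *For a $\beta$-chain of length at least 2 in a Ptolemaic space, any sets $S$ and $T$ of at least $k_2$ clients each satisfy $d(S,T)\le2r_2/(\beta-1)$.*

*Proof.* By Lemma 2.1 and (3),

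$$d(S,T)\,d_{12}\le d(S,X_1)\,d(T,X_2)+d(S,X_2)\,d(T,X_1)\le2r_1r_2 .$$

Now use $d_{12}>(\beta-1)r_1$, from Lemma 2.3(b). ∎

*Proof of Theorem 3.1.* Let $x=p/k$. We show that every $\beta$-chain has length at most 2 and satisfies $r_1\le\beta r_m$. The descent rule then moves at most once, and Lemma 2.2 gives the first claim. Chains of length 1 need no argument. Note that $t_1\ge1/x$ if $m\ge2$, and $t_1t_2\ge1/x$ if $m\ge3$.

First suppose that $x\le4$, so $\beta^2=x$. If $m\ge3$, Lemma 3.2 gives $t_1t_2<1/\beta^2=1/x$, a contradiction. If $m=2$, it gives $r_2>\beta r_1/x=r_1/\beta$.

Now suppose that $x>4$. Then $\beta>2$, and the definition of $f$ gives the equivalent identities

$$\beta-2+\frac2x=\frac1\beta,\qquad(\beta-1)^2=2\Big(1-\frac\beta x\Big).\tag{4}$$

Since $t_i<1/\beta<1/2$, each $T_i$ has more than $k_i$ clients. If $m=2$, the triangle inequality through $X_1$ and (3) give $d(S_1,T_1)\le2r_1$. By Lemma 3.2 and (4),

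$$r_2>(\beta-2+2t_1)\,r_1\ge r_1/\beta .$$

If $m\ge3$, then Lemmas 3.2 and 3.3 give

$$(\beta-1)r_2\le\beta r_2-r_3<(1-t_2)\,\frac{2r_2}{\beta-1}.$$

But $t_2\ge1/(xt_1)>\beta/x$. Hence $(\beta-1)^2<2(1-\beta/x)$, contradicting (4).

For tightness we recall the instances of [1], which have $n=p$ and $\mathcal F=\{A,B\}$. If $x\le4$, take a triangle with $d(A,B)=d(A,v)=1$ and $d(B,v)=\sqrt x$. Place $k$ clients at $v$ and the others at $B$. If $x>4$, take $A=0$ and $B=\beta-1$ on a line. Place $k$ clients at $-1$ and the others at $1$. In both cases

$$c_k(A)=k,\quad c_p(A)=p,\quad c_k(B)=\beta k,\quad c_p(B)=p/\beta,$$

so $\alpha_p(A)=\alpha_k(B)=\beta$. ∎

Taking every objective at once gives the following.

**Corollary 3.4.** *In a Ptolemaic space, some location in $\mathcal F$ is a $(1+\sqrt2)$-approximation for all monotone symmetric norms of the vector of client distances. If the space $M$ also contains an isometric copy of an interval of positive length, then $\Gamma(M)=\Gamma_2(M)=1+\sqrt2$.*

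*Proof.* Apply Theorem 3.1 with $\mathcal K=\{1,\dots,n\}$; the case $n=1$ is trivial. The resulting location $A$ has $c_k(A)\le(1+\sqrt2)\,c_k(B)$ for all $k$ and all $B\in\mathcal F$. Ky Fan's dominance theorem [11] states that if, for every $k$, the $k$ largest entries of a nonnegative vector $u$ sum to at most those of a nonnegative vector $v$, then $\|u\|\le\|v\|$ for every monotone symmetric norm. This proves the first claim. For the second, scale the line instances above into the interval and let $x\to\infty$. ∎

## 4 Simultaneous Approximation in Manhattan Spaces

Ptolemy's inequality fails for Manhattan distances, and longer chains can occur. Nevertheless, the ratio stays well below 3 in every dimension.

Let $\lambda$ be the unique root greater than 2 of $(\lambda-1)^4=2(\lambda+1)$, and let $\rho=\lambda-2$. The difference of the two sides is increasing on $[2,\infty)$ and changes sign between $2.64$ and $2.65$, so $0.64<\rho<0.65$. The equation reads $\rho^4+4\rho^3+6\rho^2+2\rho=5$, which is equivalent to

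$$\frac1\lambda=\rho^3+2\rho^2+2\rho-2=\lambda\rho^2-2(1-\rho).\tag{5}$$

**Theorem 4.1.** *In a hypermetric space, the descent rule with target $\lambda$ returns a simultaneous $\lambda$-approximation for any set of centrum objectives. For every $D\ge3$ we have $\Gamma(\ell_1^D)=\Gamma_4(\ell_1^D)=\lambda$.*

For the upper bound we apply (2) to three locations and several groups of clients. By Lemma 2.3(b), a $\lambda$-chain of length at least 3 has

$$d_{12}>(\lambda-1)r_1,\qquad d_{13}>\lambda r_2-r_1,\qquad d_{23}>(\lambda-1)r_2.\tag{6}$$

**Lemma 4.2.** *In a hypermetric space, a $\lambda$-chain of length 4 satisfies $r_4>r_1/\lambda$.*

*Proof.* Give weight 1 to each of $X_1,X_2,X_3$ and weight $-1$ to each of $S_3,S_4$. Lemmas 2.1 and 2.3(a) yield

$$d_{12}+d_{13}+d_{23}+d(S_3,S_4)\le2(r_1+r_2+r_3).$$

Substituting (6) and $d(S_3,S_4)>\lambda r_3-r_4$, we obtain

$$r_4>(\rho-2)r_1+(2\rho+1)r_2+\rho r_3 .$$

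By Lemma 2.3(d), $r_2>\rho r_1$ and $r_3>\rho^2r_1$. Hence $r_4>(\rho^3+2\rho^2+2\rho-2)r_1=r_1/\lambda$. ∎

**Lemma 4.3.** *In a hypermetric space, no $\lambda$-chain has length 5 or more.*

*Proof.* Suppose otherwise. Give weights $1,2,1$ to $X_1,X_2,X_3$ and weight $-1$ to each of $S_3,S_4,S_5$. As before,

$$2d_{12}+d_{13}+2d_{23}+d(S_3,S_4)+d(S_3,S_5)+d(S_4,S_5)\le3(r_1+2r_2+r_3).$$

By Lemma 2.3(c), the three distances between groups sum to more than $2(\lambda r_3-r_4)+\lambda r_4-r_5$. Together with (6), this gives

$$r_5>\rho r_4+(2\rho+1)r_3-(2-3\rho)r_2-(2-2\rho)r_1 .$$

Both $2-3\rho$ and $2-2\rho$ are positive, so we may substitute $r_2<r_3/\rho$ and $r_1<r_3/\rho^2$. This leaves

$$r_5>\rho r_4+\Big(2\rho+4-\frac2{\rho^2}\Big)r_3 .$$

The coefficient of $r_3$ increases with $\rho$ and exceeds $0.39$ at $0.64$. It is therefore larger than $1-\rho$. Thus $r_5>\rho r_4+(1-\rho)r_3\ge r_4$, contradicting Lemma 2.3(d). ∎

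For lower bounds we turn a cyclic configuration of points into an instance, as in the three-objective example of [1].

**Lemma 4.4.** *Let $A_1,\dots,A_q,v_1,\dots,v_q\in M$ and $s_1,\dots,s_q>0$, and put $A_{q+1}=A_1$. Suppose that $d(v_i,A_j)\le s_j$ for $j\le i\le q$, and that $d(v_i,A_{i+1})\ge\beta s_i$ for all $i\le q$. Then $\Gamma_q(M)\ge\beta$.*

*Proof.* For an integer $N\ge2$, place $N^i$ clients at $v_i$. Let $\mathcal F=\{A_1,\dots,A_q\}$ and $\mathcal K=\{N,N^2,\dots,N^q\}$, and let $R$ be the diameter of the configuration.

The clients at $v_i$ give $\bar c_{N^i}(A_{i+1})\ge\beta s_i$. Only the clients at $v_1,\dots,v_{i-1}$ can be farther than $s_i$ from $A_i$, and there are fewer than $N^i/(N-1)$ of them. Hence $\bar c_{N^i}(A_i)\le s_i+R/(N-1)$, and

$$\alpha_{N^i}(A_{i+1})\ge\frac{\beta s_i}{s_i+R/(N-1)}.$$

Every location is $A_{i+1}$ for some $i$, so the claim follows as $N\to\infty$. ∎

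*Proof of Theorem 4.1.* A chain of length at most 3 has $r_m\ge\rho^2r_1$, and $\lambda\rho^2>2.64\cdot0.64^2>1$. Lemma 4.2 handles length 4, and Lemma 4.3 excludes longer chains. Lemma 2.2 now gives the upper bound.

For the lower bound, let $(s_1,s_2,s_3,s_4)=(1,\rho,\rho^2,1/\lambda)$ and take the points of $\ell_1^3$ in Table 2.

| | $A_1=(\rho,1-\rho,0)$ | $A_2=(0,0,\rho)$ | $A_3=(0,\rho^2,0)$ | $A_4=(-1/\lambda,0,0)$ |
|---|---|---|---|---|
| $v_1=(1+\rho,1-\rho,0)$ | $1$ | $\lambda$ | | |
| $v_2=(\rho,0,\rho)$ | $1$ | $\rho$ | $\lambda\rho$ | |
| $v_3=(0,1-\rho,1-\rho)$ | $1$ | $\rho$ | $\rho^2$ | $\lambda\rho^2$ |
| $v_4=(0,0,0)$ | $1$ | $\rho$ | $\rho^2$ | $1/\lambda$ |

*Table 2: The Manhattan distances $d(v_i,A_j)$ needed for Lemma 4.4.*

The third row uses $\rho>\rho^2>1-\rho$, and its last entry uses (5). Since also $d(v_4,A_1)=1=\lambda s_4$, Lemma 4.4 gives $\Gamma_4(\ell_1^3)\ge\lambda$. The same configuration lies in $\ell_1^D$ for all $D\ge3$. ∎

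## 5 Choosing a Facility Location in the Manhattan Plane

The instance in Table 2 uses three dimensions, whereas a street grid has two. In the plane, the fourth objective is free as well. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1=\beta_3$ and $\varphi^2-2=1/\varphi$.

**Theorem 5.1.** *In $\ell_1^2$, the descent rule with target $\varphi^2$ returns a simultaneous $\varphi^2$-approximation for any set of centrum objectives. Moreover, $\Gamma(\ell_1^2)=\Gamma_3(\ell_1^2)=(3+\sqrt5)/2$.*

The main step is to exclude $\varphi^2$-chains of length 4 or more. Suppose for the next three lemmas that one exists. Lemma 2.3 gives

$$d_{12}>\varphi r_1,\qquad d_{13}>(\varphi+1)r_2-r_1,\qquad\Delta:=d_{23}-\varphi r_2>0,\qquad r_1<\varphi r_2.\tag{7}$$

Translate the plane so that the coordinate-wise median of $X_1,X_2,X_3$ is the origin. For a point $z=(z_1,z_2)$, let $[z]$ be the union of the segments from the origin to $(z_1,0)$ and to $(0,z_2)$. Then $d(z,z')$ is the length of the symmetric difference of $[z]$ and $[z']$. We write $|\cdot|$ for the length of a subset of the axes.

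By the choice of origin, the sets $L_j=[X_j]$ for $j=1,2,3$ meet only at the origin. So $d_{ij}=|L_i|+|L_j|$ for $1\le i<j\le3$. Let $L_0$ be the rest of the two axes. For a set $S$ of clients, let $y_j(S)$ be the average of $|[z]\cap L_j|$ over $z\in S$. Then

$$d(S,X_j)=|L_j|+\sum_{i=0}^3y_i(S)-2y_j(S)\qquad(j=1,2,3).\tag{8}$$

Finally, let $W=|L_2|$, and let $w\le W/2$ be the length of the shorter of the two segments of $L_2$, possibly zero. We will show that $w$ must be large for $S_3$ and $S_4$ to be far apart, and small for $S_2$ to be far from $X_3$.

**Lemma 5.2.** *$d(S_3,S_4)\le r_1+2r_2+r_3-d_{12}-d_{23}+W/2+w$.*

*Proof.* Put $\sigma=(r_1+2r_2+r_3-d_{12}-d_{23})/2$. For $i\in\{3,4\}$, let

$$o_i=y_0(S_i)+y_1(S_i)+y_3(S_i),\qquad h_i=y_2(S_i)-W+r_2 .$$

By (8), the inequality $d(S_i,X_2)\le r_2$ says that $o_i\le h_i$. The inequality $d(S_i,X_1)+d(S_i,X_3)\le r_1+r_3$ gives $|L_1|+|L_3|+2y_2(S_i)\le r_1+r_3$, which says that $h_i\le\sigma$. Therefore

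$$o_3+o_4+|h_3-h_4|\le2\max(h_3,h_4)\le2\sigma.\tag{9}$$

Draw $z\in S_3$ and $z'\in S_4$ independently, and split the symmetric difference of $[z]$ and $[z']$ into three parts. The part outside $L_2$ has expected length at most $o_3+o_4$. The part in the shorter segment of $L_2$ has length at most $w$. The part in the other segment has length $|\xi-\xi'|$, where $\xi,\xi'\in[0,W-w]$ are the lengths of that segment covered by $[z]$ and $[z']$.

Independent variables $U,V\in[0,1]$ with means $a,b$ satisfy

$$\mathbb E|U-V|\le\mathbb E[U+V-2UV]=\frac{1+(a-b)^2-(a+b-1)^2}{2}\le\frac{1+|a-b|}2 .$$

The shorter segment contributes between $0$ and $w$ to each $y_2(S_i)$, so $|\mathbb E\xi-\mathbb E\xi'|\le|h_3-h_4|+w$. Rescaling the last display gives $\mathbb E|\xi-\xi'|\le(W+|h_3-h_4|)/2$, which also holds trivially if $W=0$. Adding the three parts and applying (9), we get $d(S_3,S_4)\le2\sigma+W/2+w$. ∎

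**Lemma 5.3.** *$w>\frac43\Delta$.*

*Proof.* By Lemma 2.3, $d(S_3,S_4)>\varphi^2r_3-r_4\ge\varphi r_3$. Substitute $W=(d_{12}+d_{23}-d_{13})/2$ into Lemma 5.2 and use (7), noting that $5-3\varphi>0$:

$$
\begin{aligned}
\varphi r_3&<r_1+2r_2+r_3-\tfrac34d_{12}-\tfrac34d_{23}-\tfrac14d_{13}+w\\
&<\tfrac{5-3\varphi}4\,r_1+\tfrac{7-4\varphi}4\,r_2+r_3-\tfrac34\Delta+w\\
&<\big(1-\tfrac\varphi2\big)r_2+r_3-\tfrac34\Delta+w .
\end{aligned}
$$

By Lemma 2.3(d), $r_3\ge d_{23}-r_2=(\varphi-1)r_2+\Delta$. Since $(\varphi-1)^2=2-\varphi$, it follows that

$$w>\big(1-\tfrac\varphi2\big)r_2+\big(\varphi-\tfrac14\big)\Delta>\tfrac43\Delta.\qquad∎$$

**Lemma 5.4.** *$w\le\frac43\Delta$.*

*Proof.* Suppose that $w>\frac43\Delta$. Write $y_j=y_j(S_2)$, and let $g=W-y_2$ be the average length of $L_2\setminus[z]$ over $z\in S_2$. By (8), the inequalities $d(S_2,X_3)>(\varphi+1)r_2$ and $d(S_2,X_2)\le r_2$ imply

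$$r_2-\Delta+g<y_0+y_1\le r_2-g.\tag{10}$$

In particular, $g<\Delta/2$.

If $[z]$ overlaps $L_1$ in positive length on some axis, then $z$ and $X_2$ have opposite signs in that coordinate. So $[z]$ misses an entire segment of $L_2$, of length at least $w$. By Markov's inequality, this happens for at most a fraction $g/w<3/8$ of the clients in $S_2$. Hence

$$y_1\le\tfrac38|L_1|\le\tfrac38(d_{12}-2w)<\tfrac38d_{12}-\Delta .$$

Also, (8) and $d(S_2,X_1)+d(S_2,X_2)\le r_1+r_2$ give $y_0\le(r_1+r_2-d_{12})/2$. Inserting both bounds into the left inequality of (10), we get $r_2<\frac12(r_1+r_2)-\frac18d_{12}$. Thus

$$r_2<r_1-\tfrac14d_{12}<\big(1-\tfrac\varphi4\big)r_1<0.6\,r_1 .$$

This contradicts $r_2>r_1/\varphi>0.6\,r_1$. ∎

The matching instance is easiest to describe under the maximum norm, where it extends to every dimension.

**Proposition 5.5.** *For $q\ge2$ we have $\Gamma_q(\ell_\infty^{q-1})\ge\beta_q$.*

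*Proof.* Let $s_i=(\beta_q-2)^{i-1}$, a decreasing sequence. Let $e_1,\dots,e_{q-1}$ be the unit vectors and put $e_0=e_q=0$. Define

$$v_i=2s_ie_i,\qquad A_j=-s_je_{j-1}+\sum_{i=j}^{q-1}s_ie_i .$$

For $j\le i$, every coordinate of $v_i-A_j$ has absolute value at most $s_j$. For $i<q$, the $i$-th coordinate of $v_i-A_{i+1}$ is $2s_i+s_{i+1}=\beta_qs_i$. Finally, $d(v_q,A_1)=1=\beta_qs_q$. Lemma 4.4 applies. ∎

*Proof of Theorem 5.1.* Lemmas 5.3 and 5.4 contradict each other, so every $\varphi^2$-chain has length at most 3. By Lemma 2.3(d), such a chain has $r_m\ge r_1/\varphi^2$, and Lemma 2.2 gives the upper bound. The map $(a,b)\mapsto\big(\frac{a+b}2,\frac{a-b}2\big)$ is an isometry from $\ell_\infty^2$ onto $\ell_1^2$, so Proposition 5.5 with $q=3$ gives the lower bound. ∎

Combining our theorems with the upper bounds $\beta_2$ and $\beta_3$ of [1], we obtain the Manhattan ratio for every dimension and every number of objectives.

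**Corollary 5.6.** *For $q\ge2$ and $D\ge1$, the value $\Gamma_q(\ell_1^D)$ equals $1+\sqrt2$, $(3+\sqrt5)/2$ or $\lambda$, according as $\min(q,D+1)$ is 2, 3, or at least 4.*

Proposition 5.5 also shows that the last row of Table 1 cannot be lowered. The improvements in the other rows therefore depend on their geometry.

## 6 Conclusion

In Euclidean spaces and trees, satisfying every centrum objective is no harder in the worst case than satisfying the maximum and the sum. Under Manhattan distances the worst case is reached with three objectives in the plane, and with four in each higher dimension. By the argument of Corollary 3.4, all three guarantees extend to every monotone symmetric norm. The upper bounds of Theorems 3.1 and 4.1 use only the inequalities covered by Lemma 2.1. They therefore hold unchanged when $\mathcal F$ is a finite family of committees and each client pays her average distance to the members.

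Some questions remain. We have shown that $\Gamma(\ell_\infty^D)=\beta_{D+1}$ for $D\le2$, but for larger $D$ we have only proved the lower bound. It would also be interesting to determine the ratio for $\ell_s$ distances with $s\notin\{1,2,\infty\}$, and for planar road networks.
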